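\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\ve}{\varepsilon}
\newcommand{\sF}{\mathscr{F}}

\begin{document}

\title{The trade-off between overhead and catalyst size\\ in one-shot distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fang and Liu showed that a catalyst brings the overhead of one-shot distillation down to that of the best multi-shot protocol. Here we determine how the overhead depends on the size of the catalyst. For coherence, athermality and entanglement under resource-nongenerating operations, we show that with a catalyst holding $c\log(1/\ve)$ bits of resource, the optimal overhead for a maximal $r$-bit target at sufficiently small error $\ve$ is exactly $\lceil r/D_\alpha(\rho)\rceil$. In this formula $D_\alpha(\rho)$ is a R\'enyi divergence of order $\alpha=c/(1+c)$ between the source and the free states. We assume that the ratio is not an integer and, for entanglement, that $D_\alpha$ is additive on copies of the source. For noisy $T$ states under stabilizer operations and noisy Bell pairs under LOCC, we show that with input error $\delta$ below a constant, overhead $k$ above a constant and $q$ catalyst qubits, the optimal error is $\delta^{\Theta(k(q+1))}$. Finally, for any full-rank source and any pure magic target on qubits, catalysts of bounded magic cannot give vanishing error deterministically at bounded overhead. This answers a question of Fang and Liu.
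\end{abstract}

\section{Introduction}

Distillation turns many noisy copies of a quantum resource into a few good ones. It supplies the entanglement used in quantum communication~\cite{BDSW} and the magic states used in fault-tolerant computation~\cite{BK}. Its cost is measured by the overhead, the number of inputs consumed per output of error $\ve$. For magic states, constant overhead is now known to be possible on average over large batches~\cite{WHY,SanJose}. A single output, however, requires $\Omega(\log(1/\ve))$ full-rank inputs~\cite{FLnogo}.

Fang and Liu~\cite{FL} removed this barrier with a catalyst, an auxiliary system whose marginal state is restored exactly. Their main theorem states that
\begin{align}\label{eq:FL}
\widetilde C\le \overline C\le C,
\end{align}
where the three quantities are the one-shot catalytic, multi-shot average and one-shot unassisted overheads. Their catalyst has the cyclic form of Duan et al.~\cite{Duan} and stores essentially a whole batch of the multi-shot protocol, so the saving in inputs is paid for in memory. They asked whether smaller catalysts exist, what the fundamental bounds on catalyst size are, and whether a catalyst with a finite amount of magic can achieve vanishing error.

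Several works bear on these questions. With no restriction on size, correlated-catalytic and marginal asymptotic transformations are equivalent~\cite{Ao}. Lipka-Bartosik and Korzekwa~\cite{LBK} gave sufficient dimensions for the cyclic catalyst at fixed error. The closest earlier result is due to Rubboli and Tomamichel~\cite{RT}. They proved that the catalyst needs $\Omega(\log(1/\ve))$ resource when an additive R\'enyi monotone of order in $[1/2,1)$ increases in the transformation, and matched this up to a constant factor for athermality. Their hypothesis fails once the overhead exceeds a constant. Recently, Masajada, Philip and Streltsov~\cite{MPS} found the order of the catalyst size for entanglement distillation in a different regime, with constant fidelity at rates above the distillable entanglement. To our knowledge, neither the optimal constant nor the dependence on the overhead was known.

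The main contribution of this work is to replace the first inequality in~\eqref{eq:FL} by matching upper and lower bounds that account for the catalyst. For coherence, athermality and entanglement under resource-nongenerating operations, Theorem~\ref{thm:exact} gives the overhead exactly, apart from integer boundary cases and subject to additivity for entanglement. The optimal catalyst can be much smaller than the cyclic one: for isotropic Bell pairs of fidelity $0.9$ and overhead two, it is smaller by a factor of at least one hundred as $\ve\to0$. For $T$ states under stabilizer operations and Bell pairs under LOCC, we show that a distillable full-rank source has optimal overhead $\Theta(1+\log(1/\ve)/(q+1))$ with $q$ catalyst qubits (Corollary~\ref{cor:tradeoff}). The no-go theorem of Ref.~\cite{FLnogo} and the constant overhead of Ref.~\cite{FL} are the two ends of this curve. We also prove that, for full-rank sources and deterministic protocols of bounded overhead, the magic of the catalyst must diverge as the error vanishes (Corollary~\ref{cor:magic}).

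The catalyst behind the exact formula is a battery. Short blocks of inputs charge it by a random amount, outputs drain it at a fixed rate, and an error occurs only when it runs empty. The link between buffer failure and R\'enyi entropies goes back to Jelinek's work on classical source coding~\cite{Jelinek}, and our drift estimate is of the type used for queues by Kingman~\cite{Kingman}. The view of a catalyst as the stationary state of a memory also appears in Ref.~\cite{LiLB}.

\section{Results}

\subsection{Preliminaries: overhead with a bounded catalyst}

All systems are finite-dimensional, logarithms are to base two, and $\Delta$ is the trace distance. On each system the set $\sF$ of free states is closed and convex and contains a full-rank state $\pi$. Free states are closed under tensor products, partial traces and permutations of identical subsystems. Free channels map free states to free states. As in Ref.~\cite{FL}, appending free states, discarding, permuting and classical control are free. The largest possible choice is the class of all \emph{resource-nongenerating} (RNG) channels, which is the trace-preserving part of the class $\mathscr O_{\rm sub}$ used there to define overheads.

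The source $\rho$ lives on a system $R$, and the target $\phi=\proj\phi$ is a pure state on $S$. Protocols are deterministic except in Section~\ref{sec:prob}.

\begin{definition}
For an integer $k\ge1$, a \emph{$(k,\ve)$-protocol} consists of a state $\omega_A$ and a free channel $\Lambda$ such that $\nu_{SA}=\Lambda(\rho^{\ox k}\ox\omega)$ satisfies $\nu_A=\omega$ and $\Delta(\nu_S,\phi)\le\ve$. Let $D(\omega)=\min_{\tau\in\sF}D(\omega\|\tau)$ be the relative entropy of resource. The \emph{overhead with budget $K$} is
\begin{align}
\widetilde C_\ve(\rho,\phi;K)=\min\{k:\text{there is a $(k,\ve)$-protocol with }D(\omega)\le K\}.
\end{align}
\end{definition}

For $\alpha\in(0,1)$ and $z=\max\{\alpha,1-\alpha\}$, put
\begin{align}
Q_\alpha(\rho\|\tau)=\tr\Big[\big(\rho^{\frac{\alpha}{2z}}\tau^{\frac{1-\alpha}{z}}\rho^{\frac{\alpha}{2z}}\big)^z\Big],\qquad
D_\alpha(\rho\|\tau)=\frac{\log Q_\alpha(\rho\|\tau)}{\alpha-1}.
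\end{align}
This is the sandwiched R\'enyi divergence for $\alpha\ge1/2$ and the reverse sandwiched one for $\alpha\le1/2$. Write $Q_\alpha(\rho)=\max_{\tau\in\sF}Q_\alpha(\rho\|\tau)$ and $D_\alpha(\rho)=\min_{\tau\in\sF}D_\alpha(\rho\|\tau)$, and let $D_\alpha^\infty(\rho)=\inf_N D_\alpha(\rho^{\ox N})/N$. In particular $D_{1/2}(\omega)=-\log F(\omega)$, where $F(\omega)$ is the largest squared fidelity of $\omega$ with a free state.

\subsection{General theory: the exact catalytic overhead}

We state the results here and prove them in Methods. We consider three theories, each with its maximal target and a number $f\in(0,1)$.
\begin{itemize}
\item \emph{Coherence.} The free states are diagonal, $\phi$ is maximally coherent in dimension $1/f$, and $\pi$ is maximally mixed.
\item \emph{Athermality.} The only free state is the Gibbs state $\pi$, and $\phi$ is a highest energy eigenstate, of Gibbs weight $f$. An erased bit is the case $f=1/2$ with degenerate levels.
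\item \emph{Entanglement.} The free states are bipartite separable, $\phi$ is maximally entangled with local dimension $1/f$, and $\pi$ is maximally mixed.
\end{itemize}
In each case the target carries $r=\log(1/f)$ bits of resource.

\begin{theorem}\label{thm:exact}
Consider one of these three theories with RNG channels. Let $\rho$ be any state, let $c>0$, put $\alpha=c/(1+c)$, and fix $k\ge1$. The following hold as $\ve\to0$.
\begin{enumerate}
\item[(i)] If $kD^\infty_\alpha(\rho)>r$, there is a $(k,\ve)$-protocol with
\[D(\omega)\le c\log(1/\ve)+O(\log\log(1/\ve)).\]
Its catalyst occupies $\lceil (c/r)\log(1/\ve)\rceil$ copies of $S$ and a further system of log-dimension $O(\log\log(1/\ve))$.
\item[(ii)] If $D_\alpha(\rho^{\ox k})<r$, every $(k,\ve)$-protocol has $D(\omega)\ge c\log(1/\ve)-O(1)$.
\end{enumerate}
If $D_\alpha^\infty(\rho)=D_\alpha(\rho)>0$ and $r/D_\alpha(\rho)$ is not an integer, then for all sufficiently small $\ve$,
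\begin{align}\label{eq:main}
\widetilde C_\ve\big(\rho,\phi;\,c\log(1/\ve)\big)=\left\lceil\frac{r}{D_\alpha(\rho)}\right\rceil .
\end{align}
\end{theorem}

The additivity $D_\alpha^\infty(\rho)=D_\alpha(\rho)$ is immediate for athermality. It holds for all states in coherence theory, and for pure, maximally correlated, Bell-diagonal and isotropic states in entanglement theory~\cite{RTadd}. A state on $L$ copies of $S$ has $D(\omega)\le rL$, so the theorem also identifies the number of such registers to leading order. Part (ii) applies to every smaller class of operations, including LOCC.

As $c\to\infty$, the R\'enyi divergence tends to the relative entropy, and we recover the overhead that~\eqref{eq:FL} gives from the asymptotic distillation rate. At finite $c$ the two constructions behave very differently. Take a Bell pair $\phi$ and a two-qubit isotropic source of fidelity $0.9$. Twirling shows that
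\[
D_\alpha(\rho)=1-\frac{\log(0.9^\alpha+0.1^\alpha)}{1-\alpha}.
\]
For $c=1,2,10$ this is approximately $0.322$, $0.404$, $0.501$, so the optimal overheads are $4,3,2$. In particular, overhead two needs fewer than $10\log(1/\ve)$ catalyst qubit pairs for small $\ve$. The catalyst of Ref.~\cite{FL} needs more than $1000\log(1/\ve)$ pairs for the same task, whichever RNG multi-shot protocol it is built from (Section~\ref{sec:cyclic}).

The lower bound extends to other theories. It uses only the following property of the target, for some $f\in(0,1)$:
\begin{align}\label{eq:cond}
\text{for every free $\tau_{SA}$ there is a free $\tau'_A$ with}\quad \bra\phi\tau_{SA}\ket\phi\le f\,\tau'_A .
\end{align}

\begin{lemma}\label{lem:cond}
Condition~\eqref{eq:cond} holds in the three theories above, with the stated $f$. In the magic theory of qubits, whose free states are mixtures of stabilizer states, it holds with some $f<1$ for every pure non-stabilizer target. For $\ket T=(\ket0+e^{i\pi/4}\ket1)/\sqrt2$ it holds with $f=\cos^2(\pi/8)$.
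\end{lemma}

\begin{theorem}\label{thm:lower}
Suppose that~\eqref{eq:cond} holds, put $r=\log(1/f)$, and suppose that $\rho\ge\lambda\tau$ for a free state $\tau$ and some $0<\lambda\le f$. Then every $(k,\ve)$-protocol satisfies
\begin{align}\label{eq:lower}
D(\omega)\ge-\log F(\omega)\ge\frac{r\log(1/\ve)}{2k\log(1/\lambda)}-\frac r2-2\log\frac1{1-f^{1/4}} .
\end{align}
\end{theorem}

Every full-rank source meets the assumption on $\rho$. The bound is uniform in $k$ and does not involve the dimension of the catalyst.

\subsection{Applications to magic state and entanglement distillation}

The stabilizer fidelity is not multiplicative~\cite{BBCCGH}. For this reason Fang and Liu left open the possibility of catalysts that have bounded magic and yet achieve vanishing error. Lemma~\ref{lem:cond} and Theorem~\ref{thm:lower} exclude it for full-rank sources.

\begin{corollary}\label{cor:magic}
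Fix a full-rank source on qubits, a pure non-stabilizer target and an overhead $k$. The catalyst of every $(k,\ve)$-protocol has stabilizer fidelity $F(\omega)=O(\ve^{\gamma})$ for some $\gamma>0$, and relative entropy of magic $\Omega(\log(1/\ve))$. This holds for catalysts of any dimension and for all RNG channels.
\end{corollary}

The dependence on $k$ in~\eqref{eq:lower} is tight, even for standard operations. Consider either $\phi=\proj T$ with stabilizer operations, or a Bell pair $\phi$ with LOCC. In both cases a free twirl maps any state on $S$ of infidelity $\delta$ to
\[
\rho_\delta=(1-\delta)\phi+\delta\,\frac{I-\phi}{\tr(I-\phi)} .
\]
A \emph{$q$-qubit catalyst} has at most $q$ qubits (per party, for entanglement), including its classical registers. Let $\ve^*_\delta(k,q)$ be the infimum of the errors of protocols that use $k$ copies of $\rho_\delta$ and a $q$-qubit catalyst.

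\begin{theorem}\label{thm:tradeoff}
In both cases there are constants $\delta_0,c_0,k_0>0$ such that for all $0<\delta\le\delta_0$, $k\ge k_0$ and $q\ge0$,
\begin{align}
\delta^{\,9k(q+10)}\le\ve^*_\delta(k,q)\le\delta^{\,c_0k(q+1)} .
\end{align}
\end{theorem}

Call $\rho$ \emph{distillable} if free channels acting on finitely many copies of it approximate $\phi$ arbitrarily well.

\begin{corollary}\label{cor:tradeoff}
In both cases, let $\rho$ be distillable and of full rank. The least overhead that achieves error $\ve$ with a $q$-qubit catalyst is
\begin{align}
\Theta\!\left(1+\frac{\log(1/\ve)}{q+1}\right)
\end{align}
for all $q\ge0$ and $0<\ve\le1/2$, with constants depending only on $\rho$.
\end{corollary}

For comparison, the catalyst that Ref.~\cite{FL} builds from an $n$-to-$m$ protocol has $k(m-1)\ge n-k\ge C-k$ registers, where $k=\lceil n/m\rceil$. It therefore has $\Omega(\log(1/\ve))$ qubits as soon as it saves a factor of two over the unassisted overhead $C$. Corollary~\ref{cor:tradeoff} obtains any fixed saving factor, for small $\ve$, with a catalyst whose size is independent of $\ve$. It also shows that the least total number of input and catalyst qubits is $\Theta(\sqrt{\log(1/\ve)})$. The protocol purifies the inputs of each round before passing them to a cyclic catalyst.

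\subsection{Protocols with a probability of failure}\label{sec:prob}

Ref.~\cite{FL} also treats protocols that succeed with probability $p$. In its definition the catalyst is restored on success. In its unit-overhead protocol the catalyst is restored on average over success and failure. For stabilizer protocols with constant $p$, neither option changes the order of the lower bound.

\begin{theorem}\label{thm:prob}
Suppose that a stabilizer protocol uses $k$ copies of the noisy $T$ state $\rho_\delta$, with $0<\delta\le1/2$, and a $q$-qubit catalyst. Suppose that it succeeds with probability $p>0$ and has error at most $\ve$ conditional on success.
\begin{enumerate}
\item[(i)] If the catalyst is restored conditional on success, then $\ve\ge p^q\delta^{k(q+1)}/(7(q+1))$.
\item[(ii)] If it is restored on average, then $\ve\ge\delta^{kt}/(14t)$, where $t=\lceil2(q+1)/p\rceil$.
\end{enumerate}
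\end{theorem}

In particular, unit overhead with constant success probability requires $\Omega(\log(1/\ve))$ catalyst qubits.

\section{Discussion}

In the settings of Theorem~\ref{thm:exact}, the size of the catalyst selects a R\'enyi order, and the divergence of that order fixes the overhead. This gives an operational meaning to $D_\alpha$ on the whole interval $0<\alpha<1$. The orders below $1/2$ describe small catalysts and large overheads, and they are what allows Theorem~\ref{thm:lower} to hold for every $k$.

The exact formula uses all RNG channels. For LOCC and stabilizer operations we have determined the trade-off only up to constant factors, and the constants in our $T$-state protocol are far from practical. For entangled sources with nonadditive $D_\alpha$, a gap remains between the two parts of Theorem~\ref{thm:exact}. We have also counted only the memory that is kept between rounds, and assumed it to be noiseless. It would be useful to know how the trade-off changes when the workspace within a round is counted or the catalyst is noisy.

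\section{Methods}

We use the following standard properties of $Q_\alpha$ on positive operators. It does not decrease under channels~\cite{FrankLieb}. It is multiplicative over tensor products, additive over direct sums, and homogeneous of degrees $\alpha$ and $1-\alpha$ in its two arguments. It is nondecreasing in each argument, because the powers $\alpha/z$ and $(1-\alpha)/z$ are operator monotone.

The divergence $D_\alpha(\rho\|\tau)$ is the regularized measured R\'enyi divergence~\cite{HT}. Hence it is nondecreasing in $\alpha$ and at most $D(\rho\|\tau)$. With $c=\alpha/(1-\alpha)$, the ratio $D_\alpha(\rho\|\tau)/c=D_{1-\alpha}(\tau\|\rho)$ is nonincreasing in $\alpha$. Thus, for $c'<c$ and the corresponding orders $\alpha'<\alpha$,
\begin{align}\label{eq:cont}
D_{\alpha'}(\rho)\le D_\alpha(\rho)\le (c/c')\,D_{\alpha'}(\rho),
\end{align}
and the same holds for $D^\infty_\alpha$. Finally, the Cauchy--Schwarz inequality gives, for $\ket v=\sum_i\ket{v_i}$ with nonzero terms,
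\begin{align}\label{eq:CS}
\proj v\le\Big(\sum_i\|v_i\|\Big)\sum_i\frac{\proj{v_i}}{\|v_i\|}.
\end{align}
The right side has trace $(\sum_i\|v_i\|)^2$.

\subsection{Proof of Lemma~\ref{lem:cond}}

For coherence and athermality, $\bra\phi\tau_{SA}\ket\phi=f\tau_A$. In the other cases it suffices, by convexity, to treat pure free states.

For entanglement, write the two local vectors as $\sum_i\ket i\ket{a_i}$ and $\sum_i\ket i\ket{b_i}$ in the Schmidt bases of $\phi$. Contracting their product with $\bra\phi$ gives $\sqrt f\sum_i\ket{a_i}\ket{b_i}$. Since $\sum_i\|a_i\|\|b_i\|\le1$, the claim follows from~\eqref{eq:CS}.

For magic we use a normal form, as in the study of stabilizer fidelity in Ref.~\cite{BBCCGH}. Every pure stabilizer state $\ket s$ on $SA$ is obtained from $h$ Bell pairs and qubits in $\ket0$ by a product $U_S\ox U_A$ of Clifford unitaries~\cite{Fattal}. Hence
\[
\langle\phi|s\rangle=2^{-h/2}\,U_A\ket u\ket{0\cdots0},
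\]
where $u$ is a vector on $h$ qubits with $\|u\|\le1$. It depends only on $h$ and $U_S$, so up to a phase it ranges over a finite set that is independent of $A$.

If $h=0$, condition~\eqref{eq:cond} holds with the constant $F(\phi)<1$. If $h\ge1$ and $u\ne0$, some non-identity Pauli operator has nonzero expectation in $u$. In a stabilizer basis that diagonalizes this operator, the amplitudes of $u$ do not all have the same modulus, so $\|u\|_1^2<2^h$. By~\eqref{eq:CS}, condition~\eqref{eq:cond} holds with the constant $2^{-h}\|u\|_1^2<1$. Take $f$ to be the largest of these finitely many constants.

For the $T$ state, $F(\phi)=\cos^2(\pi/8)$ and $h\le1$. If $h=1$, then $u$ is a unit vector with a Pauli expectation $\pm1/\sqrt2$. In the corresponding basis $\frac12\|u\|_1^2=\frac12(\cos\frac\pi8+\sin\frac\pi8)^2=\cos^2\frac\pi8$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}(ii) and Theorem~\ref{thm:lower}}

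The next lemma follows the strategy of Rubboli and Tomamichel~\cite{RT}. It covers all orders in $(0,1)$, uses~\eqref{eq:cond} in place of additivity, and involves only the error of the output marginal.

\begin{lemma}\label{lem:conv}
If~\eqref{eq:cond} holds, then for every $(k,\ve)$-protocol and every $\alpha\in(0,1)$,
\[
\big(Q_\alpha(\rho^{\ox k})-f^{1-\alpha}\big)\,Q_\alpha(\omega)\le\ve^\alpha .
\]
\end{lemma}
\begin{proof}
Choose free states attaining $Q_\alpha(\rho^{\ox k})$ and $Q_\alpha(\omega)$, and let $\tau_{SA}$ be the image of their product under $\Lambda$. This state is free. Measure $\{\phi,I-\phi\}$ on $S$, keeping the outcome and $A$. This sends $\nu$ to $\nu_0\oplus\nu_1$ and $\tau$ to $\tau_0\oplus\tau_1$, where
\[
\nu_0\le\nu_A=\omega,\qquad \tau_0\le f\tau',\qquad \tr\nu_1\le\ve,\qquad\tr\tau_1\le1,
\]
and $\tau'$ is free. Therefore
\begin{align*}
Q_\alpha(\rho^{\ox k})Q_\alpha(\omega)&\le Q_\alpha(\nu_0\|\tau_0)+Q_\alpha(\nu_1\|\tau_1)\\
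&\le f^{1-\alpha}Q_\alpha(\omega\|\tau')+(\tr\nu_1)^\alpha(\tr\tau_1)^{1-\alpha}
\le f^{1-\alpha}Q_\alpha(\omega)+\ve^\alpha.\qedhere
\end{align*}
\end{proof}

If $G=Q_\alpha(\rho^{\ox k})-f^{1-\alpha}$ is positive, taking logarithms gives
\begin{align}\label{eq:conv}
D(\omega)\ge D_\alpha(\omega)\ge c\log\frac1\ve-\frac1{1-\alpha}\log\frac1G .
\end{align}
The condition $G>0$ is equivalent to $D_\alpha(\rho^{\ox k})<r$. This proves Theorem~\ref{thm:exact}(ii).

For Theorem~\ref{thm:lower}, choose $c=r/(2k\log(1/\lambda))\le1/2$, so that $\alpha<1/2$. Monotonicity in the first argument gives $Q_\alpha(\rho^{\ox k})\ge\lambda^{k\alpha}=f^{(1-\alpha)/2}$. Hence $G\ge f^{(1-\alpha)/2}(1-f^{1/4})$. Insert this into~\eqref{eq:conv} and use $D(\omega)\ge D_{1/2}(\omega)\ge D_\alpha(\omega)$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}(i) and of Eq.~\eqref{eq:main}}

We need three lemmas. The first is the cyclic construction of Refs.~\cite{Duan,FL} with an extra register $B$, of which only one copy is stored.

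\begin{lemma}\label{lem:clock}
Let $\Lambda$ be a free channel from $Y^nB$ to $S^nB$. Suppose that $\eta=\Lambda(\zeta^{\ox n}\ox\mu)$ satisfies $\eta_B=\mu$ and $\Delta(\eta_{S_i},\phi)\le\ve$ for all $i$. Then one copy of $\zeta$ can be converted catalytically to $\phi$ with error $\ve$, using a catalyst on $Y^{n-1}S^{n-1}B$ and a classical clock with $n$ values.
\end{lemma}
\begin{proof}
Take $\omega=\frac1n\sum_{i=1}^n\omega_i\ox\proj i$, where
\[
\omega_i=\zeta^{\ox(i-1)}\ox\pi_Y^{\ox(n-i)}\ox\eta_{S_1\cdots S_{n-i}B}\ox\pi_S^{\ox(i-1)} .
\]
If the clock reads $i<n$, put the input in the $i$th $Y$ register, output $S_{n-i}$ and replace it by $\pi_S$. This leaves $\omega_{i+1}$. If it reads $n$, discard the $S$ registers and apply $\Lambda$ to the $n$ copies of $\zeta$ and to $B$. Then output $S_n$ and fill the $Y$ registers with $\pi_Y$. This leaves $\omega_1$. Advancing the clock cyclically restores $\omega$. The output is $\frac1n\sum_i\eta_{S_i}$, which is within $\ve$ of $\phi$.

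Each branch is free. In particular, no other quantum register is present when $\Lambda$ acts, so we do not need $\Lambda\ox\mathrm{id}$ to be free. The clock is held by one party in entanglement theory and has degenerate levels in athermality.
\end{proof}

The second lemma provides the measurement that decides how much a block of inputs charges the battery. Its proof combines a variational formula~\cite{BFT}, a minimax argument~\cite{BHLP} and pinching~\cite{HT}.

\begin{lemma}\label{lem:bet}
Let $N\ge1$, $d=\dim R$ and $v=(N+1)^{d^2}$. There are a finite POVM $\{\Pi_x\}$ on $R^N$ and weights $w_x>0$ such that
\begin{align}
\sum_xw_x\tr(\Pi_x\tau)&\le1\quad\text{for all }\tau\in\sF,\label{eq:bet1}\\
\sum_xw_x^{-1/c}\tr(\Pi_x\rho^{\ox N})&\le(2v)^{1/\alpha}\,2^{-ND_\alpha^\infty(\rho)/c}.\label{eq:bet2}
\end{align}
\end{lemma}
\begin{proof}
To a finite POVM with positive weights associate $a=\sum_xw_x^{-1/c}\tr(\Pi_x\rho^{\ox N})$ and $W=\sum_xw_x\Pi_x$. The pairs $(a,W)$ form a convex set, since POVMs can be mixed with disjoint outcome sets. Put
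\[
\Psi(\tau)=\inf_{(a,W)}\big[\alpha a+(1-\alpha)\tr W\tau\big].
\]
The weighted AM--GM inequality gives $\inf_{w>0}[\alpha w^{-1/c}s+(1-\alpha)wt]=s^\alpha t^{1-\alpha}$ for $s,t\ge0$. So $\Psi(\tau)$ is the infimum, over measurements, of $Q_\alpha$ evaluated on the outcome distributions of $\rho^{\ox N}$ and $\tau$.

We claim that $\Psi(\tau)\le vQ_\alpha(\rho^{\ox N})$ for all free $\tau$. The function $\Psi$ is concave and permutation invariant, so we may assume that $\tau$ is permutation invariant. The permutation-invariant operators form an algebra of dimension at most $v$. Hence $\tau$ and $\rho^{\ox N}$ each have at most $v$ distinct eigenvalues.

If $\alpha\ge1/2$, let $\mathcal P$ be the pinching onto the eigenspaces of $\tau$. It is a uniform average of conjugations by at most $v$ unitaries that commute with $\tau$. The inequality $\tr(\sum_iX_i)^\alpha\le\sum_i\tr X_i^\alpha$ for positive $X_i$ gives
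\[
Q_\alpha(\mathcal P(\rho^{\ox N})\|\tau)\le v^{1-\alpha}Q_\alpha(\rho^{\ox N}\|\tau).
\]
The left side is obtained by measuring in a common eigenbasis of $\mathcal P(\rho^{\ox N})$ and $\tau$. If $\alpha<1/2$, exchange the roles of the two states, using $Q_\alpha(X\|Y)=Q_{1-\alpha}(Y\|X)$. This proves the claim.

By Sion's minimax theorem, there is a pair $(a,W)$ such that, with $b=\max_{\tau\in\sF}\tr W\tau$,
\[
a^\alpha b^{1-\alpha}\le\alpha a+(1-\alpha)b\le2vQ_\alpha(\rho^{\ox N}).
\]
Divide all weights by $b$. Then~\eqref{eq:bet1} holds, and $a$ becomes $ab^{1/c}=(a^\alpha b^{1-\alpha})^{1/\alpha}$. Since $Q_\alpha(\rho^{\ox N})^{1/\alpha}=2^{-D_\alpha(\rho^{\ox N})/c}$, inequality~\eqref{eq:bet2} follows.
\end{proof}

The third lemma turns a measurement into a free channel with a variable number of perfect outputs. For entanglement it is a version, with many outcomes, of the measure-and-prepare maps of Brand\~ao and Plenio~\cite{BP}.

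\begin{lemma}\label{lem:fill}
In any of the three theories, let $M_1,\dots,M_J\ge0$ satisfy $\sum_jM_j\le I$ and $\tr M_j\tau\le f^j/(8J)$ for all free $\tau$. Put $\beta_j=\phi^{\ox j}\ox\pi^{\ox(J-j)}$. There is a completely positive map $\Gamma$ such that
\[
\Lambda(X)=\sum_{j=1}^J\tr(M_jX)\,\beta_j+\Gamma(X)
\]
is an RNG channel.
\end{lemma}
\begin{proof}
Let $M_0=I-\sum_{j\ge1}M_j$. Then $\tr M_0\tau\ge7/8$ for all free $\tau$.

\emph{Athermality.} Let $s_j$ be the probability of $M_j$ in the Gibbs state, and set
\[
\Gamma(X)=\frac{\tr M_0X}{s_0}\Big(\pi^{\ox J}-\sum_{j\ge1}s_j\beta_j\Big).
\]
The operator in parentheses has trace $s_0$, and it is positive because $f^j\beta_j\le\pi^{\ox J}$. The resulting channel preserves the Gibbs state.

\emph{Entanglement.} Let $\theta_j$ be the normalized projector $I-\phi^{\ox j}$. For $s,t\ge0$, the operator $s\phi^{\ox j}+t\theta_j$ is separable whenever $s\le f^j(s+t)$~\cite{HH}. Set
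\[
\Gamma(X)=\frac{\tr M_0X}{J}\sum_{j=1}^J\theta_j\ox\pi^{\ox(J-j)} .
\]
For separable $\tau$ we have $\tr M_j\tau\le f^j\tr(M_0\tau)/J$. Grouping the terms with the same $j$ shows that $\Lambda(\tau)$ is separable.

\emph{Coherence.} Let $a,b$ run over the incoherent basis of the input. Define
\[
K_{ab}=|\bra b\sqrt{M_0}\ket a|^2,\qquad Z_a=\sum_{j\ge1}\bra aM_j\ket a\,(\pi^{\ox J}-\beta_j).
\]
The row sums of $K$ are $\bra aM_0\ket a\le1$. Also $K_{aa}\ge(7/8)^2$, because $\sqrt{M_0}\ge M_0$. Thus $K_{aa}-\sum_{b\ne a}K_{ab}>1/2$, and $K$ is invertible. The operators $Z_a$ are Hermitian and traceless. Since $\|\pi^{\ox J}-\beta_j\|\le f^{J-j}$ in operator norm, $\|Z_a\|\le f^J/8$.

Let $Y_b$ be the traceless Hermitian operators that solve $\sum_bK_{ab}Y_b=Z_a$. The equation for an index $a$ that maximizes $\|Y_a\|$ gives $\max_b\|Y_b\|\le f^J/4$. As $\pi^{\ox J}=f^JI$, each $\pi^{\ox J}+Y_b$ is a state. Set
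\[
\Gamma(X)=\sum_b\bra b\sqrt{M_0}X\sqrt{M_0}\ket b\,(\pi^{\ox J}+Y_b).
\]
Then $\Lambda$ is a channel, and $\Lambda(\proj a)=\pi^{\ox J}$ for every $a$.
\end{proof}

We now prove part (i). Suppose that $kD_\alpha^\infty(\rho)>r$, and put
\[
L=\lceil(c/r)\log(1/\ve)\rceil,\qquad g=f^{1/c},\qquad J=n+L,\qquad H=8J(L+1),
\]
where $n$ is chosen below. Note that $g^L\le\ve$.

\emph{Step 1: the charge.} Apply Lemma~\ref{lem:bet} with $N=kn$. Let $t_x$ be the largest integer, possibly negative, with
\begin{align}\label{eq:tx}
f^{-(t_x+n)}\le w_x/H .
\end{align}
This will be the net change of the battery level after $n$ outputs are released. Maximality gives $f^{t_x}<Hf^{-(n+1)}/w_x$. By~\eqref{eq:bet2},
\[
\kappa:=\sum_xg^{t_x}\tr(\Pi_x\rho^{\ox kn})\le(H/f)^{1/c}(2v)^{1/\alpha}\,2^{-n(kD_\alpha^\infty(\rho)-r)/c}.
\]
The prefactor is polynomially bounded in $n$ and $L$. We can therefore fix $n=O(\log L)$ such that $\kappa\le1/2$.

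\emph{Step 2: the channel.} The battery is $B=S^L$. Let $P_j=\phi^{\ox j}\ox I$ for $0\le j\le L$, and $P_{L+1}=0$. The projectors $E_j=P_j-P_{j+1}$ sum to the identity, and we call the outcome $j$ the level. A pair $(x,j)$ is \emph{good} if $j+t_x\ge0$, and its new level is then $\ell=\min\{j+t_x,L\}$. Let $M_{n+\ell}$ be the sum of $\Pi_x\ox E_j$ over the good pairs with new level $\ell$, and let $M_1=\dots=M_{n-1}=0$.

Let $\tau$ be any free state on $R^{kn}B$, possibly correlated. Applying~\eqref{eq:cond} $j$ times gives $\tr_B(P_j\tau)\le f^j\tau'$ with $\tau'$ free. Since $E_j\le P_j$, inequality~\eqref{eq:bet1} yields
\[
\sum_xw_x\tr[(\Pi_x\ox E_j)\tau]\le f^j .
\]
For every pair contributing to $M_{n+\ell}$, inequality~\eqref{eq:tx} gives $f^{-(n+\ell)}\le f^{-j}w_x/H$. Hence
\[
f^{-(n+\ell)}\tr M_{n+\ell}\tau\le\frac1H\sum_{j=0}^Lf^{-j}\sum_xw_x\tr[(\Pi_x\ox E_j)\tau]\le\frac{L+1}H=\frac1{8J}.
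\]
Lemma~\ref{lem:fill} now provides an RNG channel $\Lambda$ from $R^{kn}B$ to $S^nB$. For a good pair it prepares $\phi^{\ox n}$ together with the battery state $\phi^{\ox\ell}\ox\pi^{\ox(L-\ell)}$.

\emph{Step 3: the stationary battery.} The map $\mu\mapsto\tr_{S^n}\Lambda(\rho^{\ox kn}\ox\mu)$ is a channel on $B$, so it has a fixed state $\mu$. Put $V=\sum_jg^jE_j$ and $u=\tr V\mu$. On $\rho^{\ox kn}\ox\mu$ the outcomes $x$ and $j$ are independent, so $\mathbb E[g^{j+t_x}]=\kappa u$.

After a good pair, the battery is supported on levels at least $\ell$. Its expectation of $V$ is then at most $g^\ell\le g^{j+t_x}+g^L$. Since $V\le I$, the term $\Gamma$ contributes at most its trace, which is the probability that the pair is not good. Every such pair has $1\le g^{j+t_x}$. Stationarity therefore gives $u\le\kappa u+g^L$, and so $u\le2g^L$. It follows that
\[
\Pr[j+t_x<0]\le\kappa u\le g^L\le\ve .
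\]
The output on $S^n$ thus dominates $(1-\ve)\phi^{\ox n}$, and each of its marginals is within $\ve$ of $\phi$.

\emph{Step 4: the one-shot protocol.} Lemma~\ref{lem:clock} with $\zeta=\rho^{\ox k}$ gives a $(k,\ve)$-protocol. Its catalyst lives on $XB$, where $X$ consists of the clock and $O(n)$ copies of $R$ and $S$. Every state on $B$ is at most $f^{-L}\tau_B$ for some free $\tau_B$. For entanglement this follows from~\eqref{eq:CS} applied to Schmidt decompositions, and in the other theories from $\pi_S\ge fI$. The system $X$ has a free product state $\tau_X\ge2^{-O(n)}I$. Thus
\[
\omega\le(\dim X)\,I_X\ox\omega_B\le2^{rL+O(n)}\,\tau_X\ox\tau_B .
\]
So $D(\omega)\le rL+O(\log L)$, which proves part (i).

To prove~\eqref{eq:main}, let $k=\lceil r/D_\alpha(\rho)\rceil$. Then $kD_\alpha^\infty(\rho)>r$, and by~\eqref{eq:cont} this persists when $c$ is slightly decreased. Part (i) at the smaller value meets the budget $c\log(1/\ve)$ for small $\ve$. For each $1\le k'<k$ we have $D_\alpha(\rho^{\ox k'})\le k'D_\alpha(\rho)<r$, and this persists when $c$ is slightly increased. Part (ii) at the larger value shows that overhead $k'$ exceeds the budget for small $\ve$. \qed

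\subsection{Size of the cyclic catalyst in the isotropic example}\label{sec:cyclic}

At overhead two, the catalyst of Ref.~\cite{FL} has $2(m-1)$ qubit pairs. It is built from a channel $\Lambda$ that maps $\rho_{0.1}^{\ox2m}$ to $m$ outputs of error at most $\ve$. By the unassisted no-go theorem~\cite{FLnogo}, $m\to\infty$ as $\ve\to0$.

Let $E=\Lambda^\dagger(\phi^{\ox m})$. The union bound gives $\tr[(I-E)\rho_{0.1}^{\ox2m}]\le m\ve$. Since $\rho_{1/2}$ is separable, $\tr E\rho_{1/2}^{\ox2m}\le2^{-m}$. Now $D(\rho_{0.111}\|\rho_{1/2})<0.498$, so the strong converse of the classical Stein lemma implies $\tr E\rho_{0.111}^{\ox2m}\to0$. We may assume $m\le1000\log(1/\ve)$, since otherwise there is nothing to prove. Data processing under $\{E,I-E\}$ then gives
\[
2m\,D(\rho_{0.111}\|\rho_{0.1})\ge(1-o(1))\log\frac1{m\ve}-1=(1-o(1))\log\frac1\ve .
\]
As $D(\rho_{0.111}\|\rho_{0.1})<0.00095$, we obtain $2(m-1)>1000\log(1/\ve)$ for small $\ve$. \qed

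\subsection{Proof of Theorem~\ref{thm:tradeoff} and Corollary~\ref{cor:tradeoff}}

We use distillation by error correction~\cite{BDSW,WHY,SanJose}. We need a code for every batch size, so we check this point explicitly.

\begin{lemma}\label{lem:code}
In both cases there is an integer $b$ such that, for every $m\ge1$, some free channel maps $\rho_\delta^{\ox bm}$ to within trace distance $(eb\delta)^m$ of $\phi^{\ox m}$, for all $\delta$.
\end{lemma}
\begin{proof}
The state $\rho_\delta$ is $\phi$ with a Pauli error of probability $\delta$, which is a $Z$ error for the $T$ state. At least $m$ inputs are faulty with probability at most $\binom{bm}m\delta^m\le(eb\delta)^m$. It therefore suffices to correct $m$ errors using $O(m)$ inputs. Surplus inputs are discarded.

For Bell pairs, the quantum Gilbert--Varshamov bound~\cite{CS} gives a code of length $O(m)$ with $m$ logical qubits and distance greater than $2m$. One party encodes halves of $m$ local Bell pairs and teleports them through the noisy pairs. The other party corrects and decodes.

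For $T$ states we use the following result of San-Jos\'e~\cite[Proposition 4.5, Remark 5.3 and Theorem 5.4]{SanJose}, over the field $\mathbb F=\mathbb F_{1024}$. Let $\mathcal C\subseteq\mathbb F^{n}$ be a linear code in which any four words satisfy $\sum_ix^{(1)}_ix^{(2)}_ix^{(3)}_ix^{(4)}_i=0$, and let $m$ be smaller than its dimension and its distance. Then there is a binary CSS code of length $O(n)$, with $m$ logical qubits and $Z$-distance at least $d(\mathcal C^\perp)-m$. On this code, transversal $T$ gates followed by a diagonal Clifford unitary apply a $T$ gate to every logical qubit.

To construct $\mathcal C$, choose $N=32^i$ with $i\ge1$ and $m\le N\le32m$. The Garcia--Stichtenoth tower~\cite{GS} contains a function field over $\mathbb F$ of genus at most $N$ with at least $31N$ rational places. Fix one of them, $P_\infty$. Evaluating the Riemann--Roch space $\mathcal L(hP_\infty)$ at $n$ other rational places gives a code of dimension at most $h+1$ and dual distance greater than $h-2N$. If $h<n$, its dimension exceeds $h-N$ and its distance is at least $n-h$~\cite[Chapter 2]{Stichtenoth}.

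First take $h=24N$ and $30N$ places. The dual code contains a nonzero word $y$, whose support has size $n$ with $22N<n\le30N$. Now evaluate $\mathcal L(6NP_\infty)$ on this support and multiply each coordinate by the fourth root of the corresponding entry of $y$. These roots exist because $\mathbb F$ is finite of characteristic two. The resulting code $\mathcal C$ satisfies the fourfold identity, since a product of four of the functions lies in $\mathcal L(24NP_\infty)$. Its dimension, distance and dual distance exceed $5N$, $16N$ and $4N$. The CSS code therefore has length $O(m)$ and $Z$-distance greater than $3m$.

Prepare the encoded state $\ket+^{\ox m}$, use the inputs to inject the transversal $T$ gates, and apply the Clifford correction. Each faulty input causes one $Z$ error. Error correction and decoding give $\ket T^{\ox m}$ whenever at most $m$ inputs are faulty.
\end{proof}

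Set $k_0=b^2$ and $\delta_0=(eb)^{-4}$. Given $k\ge k_0$ and $q\ge0$, put
\[
a=\lfloor k/b^2\rfloor\ge\frac k{2b^2},\qquad m=\Big\lfloor\frac q{b+2}\Big\rfloor+1\ge\frac{q+1}{b+2}.
\]
Form $b$ groups of $ba$ inputs. To each group apply Lemma~\ref{lem:code} with batch size $a$, keep one output and twirl it. This gives $\zeta=\rho_{\delta'}^{\ox b}$ with $\delta'\le(eb\delta)^a\le\delta^{3a/4}$. By the same lemma, $\zeta^{\ox m}$ can be converted to $m$ outputs with error at most
\[
(eb\delta')^m\le\delta^{(3a-1)m/4}\le\delta^{am/2}.
\]
Lemma~\ref{lem:clock}, with $B$ trivial, makes this a one-shot protocol. Its catalyst has at most $(b+1)(m-1)+\lceil\log m\rceil\le q$ qubits. This proves the upper bound of Theorem~\ref{thm:tradeoff} with $c_0=1/(4b^2(b+2))$.

For the lower bound, a $q$-qubit catalyst is at most $2^q$ times a free state, so $D(\omega)\le q$. Apply Theorem~\ref{thm:lower} with $\lambda=\delta$ and $\tau$ maximally mixed. For both $f=\cos^2(\pi/8)$ and $f=1/2$, we have $r/2>1/9$, and the two subtracted terms in~\eqref{eq:lower} total less than $10$. Hence $\log(1/\ve)\le9k(q+10)\log(1/\delta)$.

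The lower bound in Corollary~\ref{cor:tradeoff} follows in the same way from Theorem~\ref{thm:lower}, together with $k\ge1$. For the upper bound, a fixed number of copies of $\rho$ can be converted to $\rho_\delta$ with $\delta\le\delta_0$. Apply the protocol above to $\max\{k_0,\lceil\log(1/\ve)/(c_0(q+1))\rceil\}$ such states. \qed

\subsection{Proof of Theorem~\ref{thm:prob}}

We reuse the catalyst several times, as in Ref.~\cite{MPS}, and compare the source with a free state, as in the no-go theorems of Refs.~\cite{FLnogo,Regula}. Let $\phi=\proj T$. Let $\mathcal K$ be any postselected stabilizer operation that maps $N$ input qubits and the catalyst to $q+1$ qubits. Put $\xi=\mathcal K(\rho_\delta^{\ox N}\ox\omega)$ and $\xi_0=\mathcal K((I/2)^{\ox N}\ox\omega)$.

The stabilizer nullity of a pure state is its number of qubits minus its number of independent Pauli stabilizers. It is unchanged by Clifford unitaries and by adding or removing stabilizer ancillas, and it does not increase under any outcome of a Pauli measurement~\cite{BCHK}. Discarding a qubit can be implemented by measuring it first. Hence $\xi_0$ is a positive combination of pure states of nullity at most $q$. Each of these is stabilized by a signed non-identity Pauli operator $P$. Its overlap with $\phi^{\ox(q+1)}$ is at most $\tr[\phi^{\ox(q+1)}(I+P)/2]\le\cos^2(\pi/8)<6/7$. Since $\delta I\le\rho_\delta\le I$, we have $(2\delta)^N\xi_0\le\xi\le2^N\xi_0$. Therefore
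\begin{align}\label{eq:null}
\tr[(I-\phi^{\ox(q+1)})\xi]\ge\tfrac17\,\delta^N\tr\xi .
\end{align}

For (i), run the protocol $q+1$ times and postselect on success in every round. After $i$ rounds the unnormalized catalyst marginal is $p^i\omega$, so $\tr\xi=p^{q+1}$. The weight of $I-\phi$ on the $i$th output is at most $p^i\ve\le p\ve$. By the union bound, the left side of~\eqref{eq:null} is at most $(q+1)p\ve$. Taking $N=k(q+1)$ proves (i).

For (ii), run the protocol $t$ times. Every round starts with the catalyst marginal $\omega$, so the number $Z\le t$ of successes has mean $tp$. Thus $\Pr[Z\ge q+1]\ge(tp-q)/t\ge p/2$. Postselect on this event and keep the first $q+1$ successful outputs. In each round, success together with the outcome $I-\phi$ has probability at most $p\ve$. So the left side of~\eqref{eq:null} is at most $tp\ve$, while $\tr\xi\ge p/2$. Taking $N=kt$ proves (ii). \qed

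\end{document}
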